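# Iterative Aggregation with Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

Iterative aggregation–disaggregation (IAD) computes the stationary distribution of a large Markov chain, or the solution of a nonnegative linear system such as PageRank. It alternates an exact solve on a coarsened graph with one propagation step on the original graph. The method has been in use for half a century, and proofs that it converges when started *near* the solution go back to 1983. To our knowledge, its convergence from an arbitrary start has remained open outside special cases.

We settle this question by viewing IAD as an algorithm that updates a coarsening, and showing that an entropic approximation constant of this coarsening never increases. For an irreducible stochastic matrix $S$, IAD converges for every partition and every positive start if and only if $SS^\top$ is irreducible, a condition that any amount of damping enforces. The convergence is geometric from the first step, with explicit rates. We obtain global guarantees for input–output systems and for block Jacobi smoothing as well, and mark the limits of these results with two counterexamples.

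## 1 Introduction

Many computations on large directed graphs reduce to the equation $\pi=\pi S$, where $S$ is a stochastic matrix. Examples arise in queueing networks, web ranking and statistical physics. When the graph contains weakly connected regions, the power method $x\mapsto xS$ moves mass between them very slowly. A classical remedy is to compute the mass of each region on a **coarsened graph**.

**Iterative aggregation.** IAD originates in mathematical economics [19] and in the numerical analysis of Markov chains [18, 11]. The nodes are grouped into super-nodes. The current estimate $x$ defines a coarsening matrix $Q_x$, which averages over each super-node with weights proportional to $x$. With $Q^+$ the corresponding lifting matrix, one iteration reads

$$
S_c=Q_xSQ^+,\qquad z=zS_c,\qquad \Phi(x)=zQ_xS. \tag{1}
$$

The map $\Phi$ is **nonlinear**, since the coarse chain depends on $x$. Far from $\pi$, this chain may be a poor model of $S$, and solving it may increase the error. The basic question is therefore: **does IAD converge from every starting point?**

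**Graph coarsening and IAD.** The matrix $S_c$ in (1) has the same form as the oriented propagation matrix that Joly and Keriven [10] use for graph neural networks. Their key observation is that, for this choice, coarse propagation followed by lifting equals $\Pi S\Pi$, where $\Pi=Q^+Q$. The error on an $S$-invariant subspace is then governed by how well $\Pi$ preserves that subspace, as measured by the *Restricted Spectral Approximation* (RSA) constant of Loukas [12]. In [10] the coarsening is fixed. In IAD it changes at every step, and the invariant subspace is the line spanned by $\pi$. We follow an analogous approximation constant of the coarsening along the iterations, in place of the error of the iterate.

**Contribution.** We define an **entropic RSA constant**, the relative entropy between $\pi$ and $\pi\Pi$, and prove that it is a **global Lyapunov function** for (1). No reversibility or weak coupling is needed. The consequences are as follows.

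- IAD converges geometrically from every positive start under a connectivity assumption, at a rate that can be independent of the size of the graph (Thm. 1).
- It converges for all partitions exactly when $SS^\top$ is irreducible (Thm. 2).
- For systems $x=xA+b$ with $A\ge0$ and row sums at most $\alpha$, the error after $t$ steps is $O(\alpha^{t/2})$ for every $\alpha<1$ (Thm. 3).
- With block Jacobi smoothing, IAD converges globally whenever each super-node is strongly connected (Thm. 4).

**Related Work.** The closest results are local. Mandel and Sekerka [13] proved local convergence for input–output systems, and Marek and Szyld [16] treated Markov operators and inexact solves. More recently, Earle and Van Koten [7] proved local convergence when $S$ and $SS^\top$ are irreducible, with estimates of the asymptotic rate. Their weighted Euclidean norm is the second-order approximation of our Lyapunov function at $\pi$. Thms. 2 and 3 remove the restriction on the starting point in the settings of [7] and [13].

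Earlier results beyond the local theory need additional structure, such as sufficiently weak coupling between super-nodes [11, 2], sufficiently many smoothing steps [14], or a partition with a single nontrivial super-node. In the last case IAD reduces to a linear power method [9]. We refer to [15] for a discussion of local and global convergence. Error bounds for a *fixed* coarse chain are a separate subject, see e.g. [8].

Relative entropy is a standard Lyapunov function for Markov chains and for iterative scaling [4]. The new point here is that its *conditional* part survives the coarse solve. Our quantitative estimates borrow the path method of [5], the entrywise perturbation viewpoint of [17], and a use of Pinsker's inequality from the privacy literature [6].

**Outline.** Sec. 2 describes the algorithm. Sec. 3 introduces the Lyapunov function and states the convergence theorems. Sec. 4 gives the counterexamples. Full proofs of the results of Sec. 3 are in App. A.

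**Notations.** Distributions are row vectors, and stochastic matrices have rows summing to one. We write $\Delta$ for the set of entrywise positive probability vectors on $\{1,\dots,N\}$, and $\odot$ for the entrywise product. Ratios and logarithms of vectors are entrywise, and $\operatorname{osc}(g)=\max_i g_i-\min_i g_i$. For probability vectors with the same support, $D(p\|r)=\sum_i p_i\log(p_i/r_i)$. Finally, $\psi(u)=e^u-1-u\ge0$.

## 2 Background on Iterative Aggregation

Let $S\in\mathbb R^{N\times N}$ be stochastic and irreducible, with stationary distribution $\pi\in\Delta$ and $\pi_{\min}=\min_i\pi_i$. An *arc* is a pair $(i,j)$ with $S_{ij}>0$, loops included. We fix a partition of the nodes into nonempty super-nodes $V_1,\dots,V_n$.

**Coarsening matrix.** For a nonnegative vector $v$, let $\bar v_k=\sum_{i\in V_k}v_i$. When $\bar v_k>0$, let $v^{(k)}$ be the probability vector obtained by restricting $v$ to $V_k$ and normalizing.

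For $x\in\Delta$, the **coarsening matrix** $Q_x\in\mathbb R^{n\times N}$ has rows $x^{(1)},\dots,x^{(n)}$. The **lifting matrix** $Q^+\in\{0,1\}^{N\times n}$ is the membership matrix of the partition. It is the pseudo-inverse of $Q_x$ for the inner product weighted by $x$, and it does not depend on $x$. We have $Q_xQ^+=I_n$ and $vQ^+=\bar v$. The projection $\Pi_x=Q^+Q_x$ keeps the mass of each super-node and redistributes it according to $x$.

**Balanced vectors.** We call $v$ **balanced** if $v$ and $vS$ give the same mass to every super-node. The matrix $S_c=Q_xSQ^+$ is stochastic and irreducible, so it has a unique stationary distribution $z$, which is positive. Hence

$$y=zQ_x$$

is the unique balanced probability vector that is proportional to $x$ on each super-node. We call it the **balanced rescaling** of $x$. IAD is the iteration $x^{t+1}=\Phi(x^t)$, where $\Phi(x)=yS$. The map $\Phi$ sends $\Delta$ to itself and fixes $\pi$.

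**Relative entropy.** We use three standard facts. Let $p,r$ be probability vectors with the same support. The first fact is the chain rule, where super-nodes of zero mass are omitted:

$$
D(p\|r)=D(\bar p\|\bar r)+\sum_k\bar p_k\,D(p^{(k)}\|r^{(k)}). \tag{2}
$$

The second is the contraction inequality of [3]. For every stochastic matrix $K$, possibly rectangular,

$$
D(pK\|rK)\le\tau(K)\,D(p\|r),\qquad \tau(K)=\max_{i,i'}\tfrac12\|K_{i,:}-K_{i',:}\|_1\le1. \tag{3}
$$

The third combines Pinsker's inequality and the $\chi^2$ bound:

$$
\tfrac12\|p-r\|_1^2\le D(p\|r)\le\sum_{i:\,r_i>0}\frac{(p_i-r_i)^2}{r_i}. \tag{4}
$$

## 3 Global convergence of iterative aggregation

We first introduce a measure of the quality of the coarsening $Q_x$. We then show that **this measure controls the next iterate, and that no iteration makes it worse**.

### 3.1 A new approximation constant for coarsenings

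**Definition 1 (Entropic RSA constant).** For $x\in\Delta$, let

$$
\epsilon(x)=D(\pi\|\pi\Pi_x)=\sum_k\bar\pi_k\,D(\pi^{(k)}\|x^{(k)}). \tag{5}
$$

This constant ignores the masses $\bar x_k$, and vanishes exactly when $\pi\Pi_x=\pi$. For uniform $x$, it is at most $\log\max_k|V_k|$. Like the RSA constant in [10], it bounds the error made by computing on the coarsened graph.

**Proposition 1.** *Let $y$ be the balanced rescaling of $x\in\Delta$, and let $\xi=\epsilon(x)/\pi_{\min}$. Then*

$$
\max_i\left|\log\frac{\Phi(x)_i}{\pi_i}\right|\le\operatorname{osc}\left(\log\frac y\pi\right)\le 2n\left(\xi+\sqrt\xi\right).
$$

The next identity is the central step of the paper.

**Proposition 2.** *Let $y$ be the balanced rescaling of $x\in\Delta$, and let $g=\log(y/\pi)$ and $g'=\log(\Phi(x)/\pi)$. Then*

$$
\epsilon(x)-\epsilon(\Phi(x))=D(\pi\|y)-D(\pi\|yS)=\sum_{i,j}\pi_iS_{ij}\,\psi(g_i-g'_j)\ \ge\ 0. \tag{6}
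$$

In words, the coarse solve changes only the first term of the chain rule (2). Since its output is balanced, the propagation step changes only the second term. All the entropy dissipated by $S$ is therefore taken from $\epsilon$, however inaccurate the coarse chain may be.

**Orientation.** Two asymmetries matter here. First, the weights appear in $Q_x$ but not in $Q^+$, which turns the coarse equation into a conservation of mass. Second, $\pi$ is the *first* argument of $D$. With the opposite order, the weights in (5) would be those of the iterate, and the coarse solve would modify them.

### 3.2 Global convergence guarantees

We call two distinct nodes $i,i'$ **siblings** if there are arcs $(i,j)$ and $(i',j)$ for some $j$, and we say that these arcs *witness* the pair. Equivalently, $(SS^\top)_{ii'}>0$. In this subsection we take $n<N$, since otherwise $\Phi(x)=\pi$.

**Assumption 1.** Any two nodes of the same super-node are joined by a chain of sibling pairs. The chain may leave the super-node.

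This holds for every partition when $SS^\top$ is irreducible, in particular when $S$ has a positive diagonal or a positive column.

To quantify it, choose $d\ge1$ and sets of arcs $F_1,\dots,F_n$ such that any two nodes of $V_k$ are joined by a chain of at most $d$ sibling pairs witnessed in $F_k$. Define

$$
C=\max_{(i,j)\text{ arc}}\frac{\sum_{k:\,(i,j)\in F_k}\bar\pi_k}{\pi_iS_{ij}},\qquad
\tau=\max_k\max_{i,i'\in V_k}\tfrac12\|S_{i,:}-S_{i',:}\|_1 .
$$

Under Assumption 1, one may always take $d=N-1$ and let each $F_k$ contain all arcs.

**Theorem 1.** *Under Assumption 1, for all $x\in\Delta$,*

$$
\epsilon(\Phi(x))\le\rho\,\epsilon(x),\qquad \rho=\min\left\{\tau,\ 1-\frac1{2d^2C}\right\}<1. \tag{7}
$$

*Consequently, IAD converges to $\pi$ from every $x^0\in\Delta$. With $\xi_t=\rho^t\epsilon(x^0)/\pi_{\min}$,*

$$
\max_i\left|\log(x_i^{t+1}/\pi_i)\right|\le2n\left(\xi_t+\sqrt{\xi_t}\right).
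$$

*Sketch of proof.* If $g$ oscillates on a super-node, it must differ across some sibling pair. The two arcs witnessing that pair then contribute to the sum in (6), which gives the second bound on $\rho$. The bound by $\tau$ follows by applying (3) to each super-node separately. Details are in App. A.3.

**Contraction constants.** Neither bound involves the mixing time of $S$. The constant $\tau$ compares only rows that belong to the same super-node, so it can be small even when the chain is nearly disconnected.

The second bound suits sparse graphs. Suppose that $S$ has a positive diagonal, that its nonzero entries are at least $\sigma$, and that each super-node induces a strongly connected graph on at most $m$ nodes. Take $d=m$ and let $F_k$ be the arcs inside $V_k$. Within a super-node we have $\pi_i\ge\sigma^{m-1}\pi_{i'}$, so $C\le m\sigma^{-m}$ and

$$\rho\le1-\frac{\sigma^m}{2m^3}.$$

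This factor is **independent of $N$ and of the starting point**.

When the partition is arbitrary, our connectivity condition is also necessary.

**Theorem 2.** *For an irreducible stochastic matrix $S$, the following are equivalent:*

*i) for every partition, IAD converges to $\pi$ from every $x^0\in\Delta$;*

*ii) for every partition, IAD converges to $\pi$ from every $x^0$ in some neighborhood of $\pi$;*

*iii) $SS^\top$ is irreducible.*

**Example 1 (Damping).** For $0<\eta<1$, the matrix $(1-\eta)I+\eta S$ has a positive diagonal, and has the same stationary distribution and balanced vectors as $S$. Hence damped IAD converges globally for **every** irreducible chain and **every** partition.

The same holds for damped Jacobi smoothing, $y\mapsto y-\eta\,y(I-S)W^{-1}$ with $W=I-\operatorname{diag}(S)$. In the variable $xW$, and up to normalization, this method is (1) for the irreducible stochastic matrix $I-\eta W^{-1}(I-S)$, whose diagonal entries equal $1-\eta$.

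**Remark 1.** The coarse problem may be solved inexactly. For any positive probability vector $z$, App. A.3 shows that

$$
\epsilon(zQ_xS)\le\tau\,\epsilon(x)+\log\max_k\frac{(zS_c)_k}{z_k}. \tag{8}
$$

The last term is a computable residual.

### 3.3 Linear systems and block Jacobi smoothing

We now turn to the setting in which iterative aggregation first appeared. The goal is to solve $x=xA+b$, starting from a positive vector, by the iteration

$$
z=z\,Q_{x^t}AQ^++bQ^+,\qquad x^{t+1}=z\,Q_{x^t}A+b. \tag{9}
$$

**Assumption 2.** The matrix $A$ and the vector $b$ are nonnegative, the row sums of $A$ are at most $\alpha<1$, and the solution $x^\star$ is positive.

The usual input–output hypothesis is $s^\top A<s^\top$ for the positive vector $s$ of aggregation weights. It gives the row-sum condition after transposition and diagonal scaling. PageRank with damping factor $\alpha$ and a positive teleportation vector is another instance.

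**Theorem 3.** *Under Assumption 2, for every partition and every positive $x^0$, the iterates (9) are positive and satisfy*

$$
\frac{\|x^{t+1}-x^\star\|_1}{\|x^\star\|_1}\le\frac{\alpha^{1+t/2}}{1-\alpha}\sqrt{2D(p\|p\Pi_{x^0})},\qquad p=\frac{x^\star}{\|x^\star\|_1}.
$$

For comparison, a direct norm estimate gives the contraction factor $2\alpha/(1-\alpha)$, which proves convergence only for $\alpha<1/3$.

Finally, for nearly decomposable chains it is common to replace the propagation step by exact solves inside the super-nodes. Let $n\ge2$ and write $S=S_0+S_1$, where $S_0$ is the block diagonal part of $S$. **Block Jacobi IAD** maps $x$ to

$$
\Phi_J(x)\propto yS_1(I-S_0)^{-1}, \tag{10}
$$

where $y$ is the balanced rescaling of $x$.

The relevant constant now involves the flow out of each super-node. Let $q_i=\sum_j(S_1)_{ij}$, let $a$ be the probability vector proportional to $\pi\odot q$, and let $a_{\min}$ be its smallest nonzero entry. Set

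$$\epsilon_J(x)=\sum_k\bar a_k\,D\big(a^{(k)}\,\|\,(x\odot q)^{(k)}\big).$$

Let $\beta$ be the largest probability, over nodes $i,j$ in a common super-node, that the chain started at $i$ leaves this super-node before visiting $j$.

**Theorem 4.** *Suppose that each super-node induces a strongly connected graph, so that $\beta<1$. Then, for all $x\in\Delta$,*

$$\epsilon_J(\Phi_J(x))\le\min\{\beta,2\beta^2\}\,\epsilon_J(x).$$

*Block Jacobi IAD converges to $\pi$ from every $x^0\in\Delta$. The error bound of Theorem 1 holds with $\xi_t=\min\{\beta,2\beta^2\}^t\,\epsilon_J(x^0)/a_{\min}$.*

If $S$ is an $O(\delta)$ perturbation of a fixed block diagonal stochastic matrix with irreducible blocks, then $\beta=O(\delta)$. The error bound then shrinks by a factor $O(\delta)$ per iteration. This is the order found in the classical asymptotic analyses of aggregation methods [11, 2]. Here the bound holds from any start, and convergence itself needs no smallness of $\delta$.

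## 4 Counterexamples

**Local convergence does not imply global convergence.** Thm. 2 identifies the two notions when all partitions are considered. For a *given* partition that violates Assumption 1, they can differ.

Take six nodes with

$$S_{12}=S_{34}=S_{45}=S_{51}=S_{61}=1,\qquad S_{23}=\tfrac27,\qquad S_{26}=\tfrac57,$$

and super-nodes $\{1,3\},\{2,5\},\{4,6\}$. The chain is irreducible and aperiodic, with $\pi\propto(7,7,2,2,2,5)$. The following table, in units of $1/66$, exhibits an orbit of period two.

| $x$ | balanced rescaling $y$ | $\Phi(x)=yS$ | masses of $y$ and $yS$ |
|---|---|---|---|
| $(7,14,8,1,16,20)$ | $(14,7,16,1,8,20)$ | $(28,14,2,16,1,5)$ | $(30,15,21)$ |
| $(28,14,2,16,1,5)$ | $(14,28,1,16,2,5)$ | $(7,14,8,1,16,20)$ | $(15,30,21)$ |

Nevertheless, $\pi$ is locally attracting. With $g=\log(y/\pi)$, the iteration is a smooth map of the three variables

$$r=g_3-g_1,\qquad s=g_5-g_2,\qquad v=(g_4-g_6)/7.$$

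To first order, the balance equations are $7g_2+2g_5=7g_1+2g_4$ and $2g_4+5g_6=2g_3+5g_2$. After shifting $g$ so that $g_2=0$, they give

$$53g_1=-4r+14s-70v,\qquad 53g_4=14r+4s+245v.$$

The next values are, to first order, $r'=g_2-(2g_5+5g_6)/7$, $s'=g_4-g_1$ and $v'=(g_3-g_2)/7$. The Jacobian is therefore

$$\frac1{53}\begin{pmatrix}-10&-18&90\\18&-10&315\\7&2&-10\end{pmatrix}.$$

Its eigenvalues are the roots of $53\lambda^3+30\lambda^2-12\lambda+10$. They lie in the open unit disk, since $30+12+10<53$.

**Block Gauss–Seidel smoothing can diverge.** The variant associated with Koury, McAllister and Stewart [11, 2] uses (10) with $S_0$ equal to the block *upper triangular* part of $S$, diagonal blocks included. We show that Thm. 4 does not extend to it.

For each sign $s\in\{+,-\}$, take four super-nodes $\{a_s\},\{b_s,b'_s\},\{c_s,c'_s\},\{d_s\}$. They form four layers, ordered from $a$ to $d$. The transitions are as follows.

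| from | to (probability) |
|---|---|
| $a_s$ | $b_s$ $(2/3)$, $b'_{-s}$ $(1/3)$ |
| $b_s$ | $c_s$ $(1/2)$, $c'_{-s}$ $(1/2)$ |
| $b'_s$ | $c'_s$ $(1)$ |
| $c_s$ | $d_{-s}$ $(1)$ |
| $c'_s$ | $d_s$ $(1)$ |
| $d_s$ | $a_s$ $(55/56)$, $a_{-s}$ $(1/56)$ |

After one iteration, the entries of $x$ at $(a_s,b_s,b'_s,c_s,c'_s,d_s)$ are, up to a common factor,

$$\left(m_s,\ \tfrac23m_s,\ \tfrac13m_{-s},\ \tfrac13m_s,\ \tfrac23m_{-s},\ m_{-s}\right),\qquad m_\pm=\tfrac{1\pm u}2,$$

for some $u\in(-1,1)$. The value $u=0$ corresponds to $\pi$.

Call *bias* the difference between the masses of the two signs in a layer, divided by the mass of that layer. Over its first three steps, the coarse chain leaves sign $s$ with probabilities

$$\frac13,\qquad \frac{m_s}{2m_s+m_{-s}},\qquad \frac{m_s}{m_s+2m_{-s}}.$$

Each step acts on the bias by an affine map, whose slope is one minus the sum of the two leaving probabilities. With $P=m_+m_-$, the composition of the three steps has slope

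$$\gamma=\frac13\cdot\frac{1-P}{2+P}\cdot\frac{3P}{2+P}.$$

It sends $u$ to $-u$, because the masses of $x$ satisfy the coarse equations across these steps. The fourth step multiplies the bias by $\theta=27/28$.

The stationary bias $u'$ of the first layer thus solves $u'=\theta(-u+\gamma(u'-u))$. The Gauss–Seidel sweep keeps this bias, since the super-nodes of the first layer are singletons and $y$ is balanced. The iteration is therefore

$$u'=-\frac{\theta(1+\gamma)}{1-\theta\gamma}\,u.$$

At $u=0$ we have $\gamma=1/27$, and the multiplier is $-28/27$. Moreover, $u'\ne0$ whenever $u\ne0$. Hence **no trajectory with $u\neq0$ converges to $\pi$**. Without the coarse solve, the sweep gives $u'=-\frac{27}{28}u$ and converges.

The Jacobian at $\pi$ depends continuously on $S$. It therefore keeps an eigenvalue outside the unit disk for all nearby entrywise positive stochastic matrices, for which both (1) and block Jacobi IAD converge globally.

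## 5 Conclusion

We analyzed iterative aggregation through the coarsenings it produces. The oriented coarse matrix conserves the mass of each super-node, and this makes an entropic RSA constant monotone. Global geometric convergence follows for stationary distributions, input–output systems and block Jacobi smoothing, together with an exact description of the chains for which every partition works.

Our results concern two levels, a fixed partition and one smoothing step per coarse solve. They do not cover partitions that adapt to the iterate, or multilevel cycles with a fixed amount of coarse work, although (8) allows any inner solver with a residual test. The Gauss–Seidel counterexample is non-reversible, and we leave open whether that variant converges globally for reversible chains.

## A Proofs

Throughout, $\ell(u)=\log\cosh u$. For $x\in\Delta$, let $\omega_k$ be the oscillation of $\log(x/\pi)$ on $V_k$. It is unchanged when $x$ is replaced by its balanced rescaling.

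**Lemma 1.** *For all real $u,u'$, all $v\ge0$ and all $m\ge1$:*

*i) $\psi(u)+\psi(u')\ge2\ell\big((u-u')/2\big)$;*

*ii) $\ell(mv)\le m^2\ell(v)$;*

*iii) $\ell(v)\ge v^2/(2+2v)$.*

*Proof.* For i), write $u=c+h$ and $u'=c-h$. The left side is $2e^c\cosh h-2-2c$, whose minimum over $c$ is $2\ell(h)$.

For ii), concavity gives $\tanh(ms)\le m\tanh s$ for $s\ge0$. Integrate over $[0,v]$.

For iii), the inequality $e^{2s}\ge1+2s$ gives $\tanh s\ge s/(1+s)\ge s/(1+v)$ on $[0,v]$. Integrate again. ∎

### A.1 Proof of Proposition 1

For $i\in V_k$, let $u_i=\log(x_i^{(k)}/\pi_i^{(k)})$, and let $\omega=\max_k\omega_k$. Since $\sum_i\pi_ie^{u_i}=1$, we have $\epsilon(x)=\sum_i\pi_i\psi(u_i)$.

If $\omega>0$, keep only two nodes of one super-node with $u_i-u_{i'}=\omega$. Lemma 1 i) and iii) give

$$\xi\ge2\ell(\omega/2)\ge\frac{(\omega/2)^2}{1+\omega/2}.$$

Solving this quadratic inequality yields $\omega\le2(\xi+\sqrt\xi)$, which also holds when $\omega=0$.

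Let $c_k=\min_{i\in V_k}e^{u_i}$. Entrywise, row $k$ of $Q_x$ lies between $c_k$ and $c_ke^\omega$ times row $k$ of $Q_\pi$. The same comparison then holds between $Q_xSQ^+$ and $Q_\pi SQ^+$, whose stationary distributions are $z$ and $\bar\pi$.

We use the Markov chain tree theorem [1]. It states that, in an irreducible chain, the stationary mass of state $k$ is proportional to the sum, over spanning trees directed towards $k$, of the product of the transition probabilities on the tree. Each such tree uses exactly one entry from every row other than $k$. Hence there is a constant $c>0$, independent of $k$, such that

$$\frac c{c_k}\le\frac{z_k}{\bar\pi_k}\le\frac c{c_k}e^{(n-1)\omega}.$$

For $i\in V_k$, it follows that

$$\frac{y_i}{\pi_i}=\frac{z_k}{\bar\pi_k}e^{u_i}\in[c,\,ce^{n\omega}].$$

This proves the second inequality of the proposition.

For the first, each ratio $(yS)_j/\pi_j$ is a convex combination of the ratios $y_i/\pi_i$. The interval spanned by the latter contains $1$, since $y$ and $\pi$ are probability vectors. ∎

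### A.2 Proof of Proposition 2

Both $y$ and $yS$ have super-node masses $z$, and $y^{(k)}=x^{(k)}$. By (2),

$$D(\pi\|y)=D(\bar\pi\|z)+\epsilon(x),\qquad D(\pi\|yS)=D(\bar\pi\|z)+\epsilon(\Phi(x)).$$

Subtracting gives the first equality in (6).

Next, $\sum_i\pi_iS_{ij}e^{g_i}=(yS)_j=\pi_je^{g'_j}$, so

$$\sum_{i,j}\pi_iS_{ij}\big(e^{g_i-g'_j}-1\big)=0.$$

Both marginals of the array $(\pi_iS_{ij})$ equal $\pi$. Therefore

$$\sum_{i,j}\pi_iS_{ij}\,\psi(g_i-g'_j)=\sum_j\pi_jg'_j-\sum_i\pi_ig_i=D(\pi\|y)-D(\pi\|yS).\qquad∎$$

### A.3 Proof of Theorem 1

*The bound by paths.* Let $g,g'$ be as in Prop. 2, and let $I,I'$ be independent with law $\pi^{(k)}$. By Jensen's inequality and symmetry,

$$
\begin{aligned}
D(\pi^{(k)}\|x^{(k)})&=\log\mathbb E\,e^{g_I}-\mathbb E\,g_{I'}\\
&\le\log\mathbb E\,e^{g_I-g_{I'}}=\log\mathbb E\cosh(g_I-g_{I'})\le\ell(\omega_k).
\end{aligned}
$$

Suppose that $\omega_k>0$. Join a maximizer and a minimizer of $g$ on $V_k$ by at most $d$ sibling pairs witnessed in $F_k$. One of these pairs satisfies $|g_i-g_{i'}|\ge\omega_k/d$. Let $(i,j),(i',j)\in F_k$ witness it. By Lemma 1 i) and ii),

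$$\psi(g_i-g'_j)+\psi(g_{i'}-g'_j)\ge2\ell\left(\frac{\omega_k}{2d}\right)\ge\frac{\ell(\omega_k)}{2d^2}.$$

Summing over $k$, then using the definition of $C$ and Prop. 2, we obtain

$$
\epsilon(x)\le2d^2\sum_k\bar\pi_k\sum_{(i,j)\in F_k}\psi(g_i-g'_j)\le2d^2C\,\big(\epsilon(x)-\epsilon(\Phi(x))\big).
$$

This is the second bound in (7).

*The bound by $\tau$.* This part does not use Assumption 1. Let $z$ be any positive probability vector, and let $x'=zQ_xS$, so that $\bar{x}'=zS_c$. Consider the two distributions on pairs $(k,j)$ given by

$$\bar\pi_k\,(\pi^{(k)}S)_j\qquad\text{and}\qquad z_k\,(x^{(k)}S)_j.$$

Their second marginals are $\pi$ and $x'$. Taking a marginal does not increase relative entropy, by (3). The chain rule then gives

$$D(\pi\|x')\le D(\bar\pi\|z)+\sum_k\bar\pi_k\,D(\pi^{(k)}S\|x^{(k)}S).$$

Applying (3) to the rows of $S$ indexed by $V_k$ bounds the last sum by $\tau\,\epsilon(x)$. By (2), the left side equals $D(\bar\pi\|zS_c)+\epsilon(x')$. Hence

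$$\epsilon(x')\le\tau\,\epsilon(x)+\sum_k\bar\pi_k\log\frac{(zS_c)_k}{z_k}.$$

This proves (8). When $z=zS_c$, it gives the first bound in (7).

Finally, iterating (7) gives $\epsilon(x^t)\le\rho^t\epsilon(x^0)$, and Prop. 1 gives the error bound. ∎

### A.4 Proof of Theorem 2

Thm. 1 shows that iii) implies i), and i) clearly implies ii). Suppose that iii) fails. We construct a partition with periodic orbits arbitrarily close to $\pi$.

Let $R$ be a connected component of the sibling graph. It is a proper nonempty set of nodes. Let $R'$ be the set of successors of nodes of $R$. A node with a successor in $R'$ either belongs to $R$ or is a sibling of a node of $R$, so in both cases it belongs to $R$. Thus, for every arc $(i,j)$,

$$i\in R\iff j\in R'.$$

It follows that $(\pi\odot1_R)S=\pi\odot1_{R'}$, and in particular $\pi(R)=\pi(R')$. Irreducibility of $S$ excludes $R'=R$. Hence

$$\pi(R\setminus R')=\pi(R'\setminus R)>0. \tag{11}$$

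Take the symmetric difference $B=R\triangle R'$ as one super-node, and all other nodes as singletons. For $\theta>0$, define

$$(y_\theta)_i=\pi_i\,\theta^{1_R(i)},\qquad (x_\theta)_i=\pi_i\,\theta^{1_{R'}(i)}.$$

Then $y_\theta S=x_\theta$. These two vectors agree outside $B$, and by (11) they have the same mass on $B$. So $y_\theta$ is balanced for every $\theta$.

On $B$ we have $1_{R'}=1-1_R$, which gives $x_\theta=\theta\,y_{1/\theta}$ there. Up to normalization, the balanced rescaling of $x_\theta$ is therefore $y_{1/\theta}$, and

$$\Phi(x_\theta)=x_{1/\theta}.$$

For $\theta\ne1$ this is an orbit of period two, and it tends to $\pi$ as $\theta\to1$. So ii) fails. ∎

### A.5 Proof of Theorem 3

Add a node $0$, which forms its own super-node. For $i,j\ge1$, define

$$S_{ij}=A_{ij},\qquad S_{i0}=1-\sum_jA_{ij},\qquad S_{0j}=\frac{b_j}{\|b\|_1},\qquad S_{00}=0.$$

Every node $i\ge1$ has an arc to $0$. Every node is reachable from $0$, because $x^\star=\sum_{l\ge0}bA^l$ is positive. So $S$ is irreducible, and $\pi\propto(\|b\|_1,x^\star)$.

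Take the balanced rescaling of $(\|b\|_1,x^t)$, and scale it to the form $(\|b\|_1,zQ_{x^t})$. Its balance equations on $V_1,\dots,V_n$ are exactly the coarse system in (9). That system has a unique solution, since $Q_{x^t}AQ^+$ has row sums at most $\alpha$. Multiplying by $S$ gives $(\|b\|_1,x^{t+1})$. Thus (9) is IAD for $S$ up to normalization, and its iterates are positive.

Each row $i\ge1$ of $S$ puts mass at least $1-\alpha$ on node $0$, so $\tau\le\alpha$. The entropic RSA constant is a fixed positive multiple of $D(p\|p\Pi_{x^t})$. By App. A.3,

$$D(p\|p\Pi_{x^t})\le\alpha^t\,D(p\|p\Pi_{x^0}). \tag{12}$$

Write $\Pi=\Pi_{x^t}$. By (9), $x^{t+1}Q^+=z$, and hence $x^{t+1}=x^{t+1}\Pi A+b$. Subtracting $x^\star=x^\star A+b$ gives

$$x^{t+1}-x^\star=(x^{t+1}-x^\star)\Pi A+(x^\star\Pi-x^\star)A.$$

Since $\Pi$ is stochastic and $A$ has row sums at most $\alpha$,

$$\|x^{t+1}-x^\star\|_1\le\frac\alpha{1-\alpha}\,\|x^\star\|_1\,\|p\Pi-p\|_1.$$

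We conclude with (4) and (12). ∎

### A.6 Proof of Theorem 4

Since $S$ is irreducible and $n\ge2$, the matrix $G=(I-S_0)^{-1}=\sum_{l\ge0}S_0^l$ exists, and every super-node meets $E=\{i:q_i>0\}$. Define

$$T_{ij}=\frac{(S_1)_{ij}}{q_i}\quad(i\in E),\qquad K_{ij}=G_{ij}\,q_j\quad(j\in E).$$

Both matrices are stochastic. The matrix $T$ describes the jump out of a super-node. The matrix $K$ gives the node from which the chain next leaves its current super-node, and it preserves super-nodes.

Let $y$ be the balanced rescaling of $x$, and let $w$ be the probability vector on $E$ proportional to $y\odot q$. Then $w^{(k)}=(x\odot q)^{(k)}$. From (10) and $\pi S_1G=\pi$, we get

$$aTG\propto\pi,\qquad wTG\propto\Phi_J(x),\qquad aTK=a,\qquad wTK\propto\Phi_J(x)\odot q. \tag{13}$$

Since $w$ and $a$ are both positive on $E$, this also shows that $\Phi_J(x)$ is positive.

*The jump does not increase the constant.* The matrix $S_0$ is block diagonal with row sums $1-q_i$. For any balanced $v$, it follows that

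$$vS_1Q^+=vQ^+-vS_0Q^+=(v\odot q)Q^+.$$

Taking $v=\pi$ and $v=y$ shows that $T$ preserves the super-node masses of both $a$ and $w$. By (3), $D(aT\|wT)\le D(a\|w)$. Cancelling the common term $D(\bar a\|\bar w)$ in (2) leaves

$$\sum_k\bar a_k\,D\big((aT)^{(k)}\|(wT)^{(k)}\big)\le\epsilon_J(x). \tag{14}$$

*The block solve contracts it.* For $i,j\in V_k$, let $h_{ij}$ be the probability that the chain started at $i$ visits $j$ before leaving $V_k$, with $h_{jj}=1$. The strong Markov property gives $G_{ij}=h_{ij}G_{jj}$. Therefore, for $j\in E\cap V_k$,

$$(1-\beta)K_{jj}\le K_{ij}\le K_{jj}. \tag{15}$$

In particular, $K_{i'j}\ge(1-\beta)K_{ij}$ for $i,i'\in V_k$, so these two rows are at total variation distance at most $\beta$. For probability vectors $p,r$ on $V_k$ with the same support, (3) gives

$$D(pK\|rK)\le\beta\,D(p\|r).$$

Inequality (15) also gives $|(pK-rK)_j|\le\frac12\|p-r\|_1\,\beta K_{jj}$ and $(rK)_j\ge(1-\beta)K_{jj}$. Using both sides of (4),

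$$D(pK\|rK)\le\frac{\beta^2}{4(1-\beta)^2}\|p-r\|_1^2\le\frac{\beta^2}{2(1-\beta)^2}D(p\|r).$$

The last factor is at most $2\beta^2$ when $\beta\le1/2$, and $\beta\le2\beta^2$ otherwise. So $K$ contracts relative entropy on each super-node by the factor $\min\{\beta,2\beta^2\}$.

By (13),

$$\epsilon_J(\Phi_J(x))=\sum_k\bar a_k\,D\big((aT)^{(k)}K\,\|\,(wT)^{(k)}K\big).$$

Together with (14), this proves the claimed contraction.

*The error bound.* Consider the stochastic matrix $\tilde S=TK$ on $E$, with super-nodes $E\cap V_k$. By (15), $\tilde S_{ij}>0$ whenever $j\in E\cap V_l$, $i\notin V_l$, and $i$ has an arc into $V_l$. The graph of super-nodes is strongly connected, so $\tilde S$ is irreducible. Its stationary distribution is $a$, by (13).

The vector $w$ is the balanced rescaling of $x\odot q$ for $\tilde S$, and the corresponding entropic RSA constant is $\epsilon_J(x)$. Prop. 1 applied to $\tilde S$ gives

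$$\operatorname{osc}\left(\log\frac wa\right)\le2n\left(\xi+\sqrt\xi\right),\qquad \xi=\frac{\epsilon_J(x)}{a_{\min}}.$$

By (13), the probability vectors $\Phi_J(x)$ and $\pi$ are proportional to the images of $w$ and $a$ under the same nonnegative matrix $TG$. Hence

$$\max_i\left|\log\frac{\Phi_J(x)_i}{\pi_i}\right|\le\operatorname{osc}\left(\log\frac{\Phi_J(x)}\pi\right)\le\operatorname{osc}\left(\log\frac wa\right).$$

Taking $x=x^t$ and iterating the contraction completes the proof. ∎
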